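\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xhat}{\hat{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\Orth}{\mathrm{O}}
\newcommand{\sym}{\mathrm{S}^n_{++}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Gram}{\mathcal{G}}
\DeclareMathOperator{\Id}{Id}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary proof of a separation principle\\ for state-affine systems with control templates}
\author{Claude}
\date{Autonomous unpublished manuscript}

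\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the separation principle of Sacchelli, Brivadis, Serres and Ben Yaacov. It concerns state-affine systems with locally Lipschitz coefficients that are observable at the target, admit a control template family, and are locally exponentially stabilized by a locally Lipschitz state feedback. For a small sampling period and a large observer gain, the templated output feedback is exponentially stabilizing, semi-globally within the basin of the state feedback. The proof is one first-exit argument, based on an exact formula for the observer error and on Gr\"onwall's inequality. It needs no converse Lyapunov theorem and no saturation. An example shows that Lipschitz continuity of the inhomogeneous term, which the original proof uses but the original hypotheses omit, cannot be weakened to continuity.
\end{abstract}

\section{Introduction}

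A separation principle states that a stabilizing state feedback and an observer can be combined into a stabilizing output feedback. The semi-global results of Teel and Praly \cite{TP} and of Jouan and Gauthier \cite{JG} require the system to be observable for every input. When some inputs destroy observability, the controller has to avoid them. Time-varying and switching designs do so, locally in \cite{Coron}, with practical convergence in \cite{ST}, and for state-affine systems in \cite{BS}.

Control templates, due to Andrieu, Brivadis, Gauthier, Sacchelli and Serres \cite{ABGSS}, are another way to do so. The feedback is sampled, and between samples the input follows a nearly constant profile that keeps the system observable. Sacchelli, Brivadis, Serres and Ben Yaacov coupled this design with a Kalman-like observer and obtained a separation principle for state-affine systems \cite[Theorem~3.4]{SBSB}. Their proof, the only earlier one that we know of, rests on two outside results. The first is a converse Lyapunov theorem, which supplies a smooth proper function on the whole basin of the state feedback, with quadratic bounds on compact sets. The second is an estimate of the sampling error in terms of the current state \cite[Lemma~13]{ABGSS}. The feedback is then saturated, and the state is shown to remain in a sublevel set of the Lyapunov function.

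In this paper we prove the theorem without either result and without saturation. We fix an exponential envelope for the state and the observer error, and consider the first time at which it is reached. Up to that time the input and the velocity are bounded by a multiple of the envelope, so the sampling error is estimated by the triangle inequality. Gr\"onwall's inequality then keeps the state close to a trajectory of the state feedback over a window of bounded length. That trajectory ends well inside the envelope, which is therefore never reached. Boundedness, stability and convergence are all obtained at once. The argument also gives any decay rate below that of the state feedback, with an overshoot on the prescribed compact set that does not depend on the tuning parameters.

One hypothesis needs comment. In \cite{SBSB}, the matrices $A$ and $C$ of system \eqref{syst} below are polynomial in the input, and $b$ is only assumed continuous. However, the proof there uses a Lipschitz constant of the right-hand side on compact sets \cite[Section~5, Step~0]{SBSB}. We assume that $A$, $b$ and $C$ are locally Lipschitz. Section~\ref{sec:example} shows that the statement is false if $b$ is merely continuous.

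The tools that we combine are known. The error formula is the classical identity for least-squares estimators (see, e.g., \cite[Chapter~4]{IS}), applied after pulling the state back to the initial time as in \cite{GPEBO}. A bound on the error that is uniform in the gain already appears in \cite[Section~5, Step~1]{SBSB}. Testing decay over a finite window is the idea of \cite{PA} and of the trajectory-based approach of \cite{MM}, and finite-time comparison with the state feedback trajectory is familiar from high-gain observers \cite{AK}.

\smallskip
{\it Notation}.
The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $X'$ is the transpose of $X$. The orthogonal group is $\Orth(p)$, and $\sym$ is the cone of positive-definite symmetric matrices of size $n$. Symmetric matrices are ordered as quadratic forms. We set $e_1=(1,0,\dots,0)\in\R^p$.

\section{Problem statement and preliminaries}

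\subsection{State feedback stabilization}

The plant has state $x\in\R^n$, input $u\in\R^p$ and output $y\in\R^m$, related by
\begin{equation}\label{syst}
\dot x=f(x,u):=A(u)x+b(u),\qquad y=C(u)x.
\end{equation}

\begin{assumption}\label{ass:lip}
The maps $A$, $b$ and $C$ are locally Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:stab}
A locally Lipschitz map $\lambda:\R^n\to\R^p$ with $\lambda(0)=0$ makes the origin locally exponentially stable for the vector field $F(x)=f(x,\lambda(x))$. That is, for some $\rho,\alpha>0$ and $M_0\ge1$, the flow $\varphi$ of $F$ satisfies $|\varphi_t(\xi)|\le M_0\e^{-\alpha t}|\xi|$ whenever $|\xi|\le\rho$ and $t\ge0$.
\end{assumption}

In particular $f(0,0)=0$. Let $\DD$ be the set of points attracted to the origin by $\varphi$. For every compact $K\subset\DD$ there is $M\ge1$ such that
\begin{equation}\label{nominal}
|\varphi_t(\xi)|\le M\e^{-\alpha t}|\xi|,\qquad \xi\in K,\ t\ge0.
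\end{equation}
Indeed, by continuous dependence, each point of $K$ has a compact neighborhood that the flow maps into the ball of radius $\rho$ at some finite time. On this neighborhood $\e^{\alpha t}|\varphi_t|$ is bounded, uniformly in $t\ge0$. A finite cover gives a bound $M_1$ on $K$, and $M=\max\{M_0,M_1/\rho\}$ works.

\subsection{Observability}

Given a measurable, locally bounded input $u$, let $\Phi_u(t,\sigma)$ be the transition matrix of $\dot\xi=A(u)\xi$ from time $\sigma$ to time $t$. If $\|A(u)\|\le a$ between these times, then $\|\Phi_u(t,\sigma)\|\le\e^{a|t-\sigma|}$. Observability on $[\tau,t]$ is measured by the Gramian
\[
\Gram_u(t,\tau)=\int_\tau^t\Phi_u(\sigma,t)'C(u(\sigma))'C(u(\sigma))\Phi_u(\sigma,t)\dd\sigma .
\]

\begin{assumption}\label{ass:obs}
The null input makes the system observable: $\Gram_0(t,0)>0$ for $t>0$.
\end{assumption}

This is equivalent to Kalman's rank condition for $(C(0),A(0))$. For $\theta>2\|A(0)\|$, the Lyapunov equation $A(0)'S+SA(0)+\theta S=C(0)'C(0)$ has the unique solution
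\begin{equation}\label{Sinf}
S_\infty=\int_0^\infty\e^{-\theta t}\,\e^{-tA(0)'}C(0)'C(0)\,\e^{-tA(0)}\dd t,
\end{equation}
and Assumption~\ref{ass:obs} gives $S_\infty\in\sym$.

\smallskip
\textit{Problem statement.}
Show that the output feedback of \cite{SBSB}, recalled in Section~\ref{sec:design}, can be tuned to stabilize \eqref{syst} exponentially from any given compact subset of $\DD$.

\subsection{Kalman-like observer}

For a gain $\theta>0$ and an initial matrix $S_0\in\sym$, the observer is
\begin{align}
\dot\xhat&=A(u)\xhat+b(u)-S^{-1}C(u)'\big(C(u)\xhat-y\big),\label{obs}\\
\dot S&=-A(u)'S-SA(u)-\theta S+C(u)'C(u).\label{gain}
\end{align}
Its error $\eps=\xhat-x$ can be computed exactly. Write $\Phi(t)=\Phi_u(t,0)$ and $P(t)=\e^{\theta t}\Phi(t)'S(t)\Phi(t)$. Differentiating $P$ and using \eqref{gain} gives
\begin{equation}\label{P}
P(t)=S_0+\int_0^t\e^{\theta\sigma}\Phi(\sigma)'C(u(\sigma))'C(u(\sigma))\Phi(\sigma)\dd\sigma\ \ge\ S_0.
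\end{equation}
In particular $S$ stays positive-definite. From $\dot\eps=(A(u)-S^{-1}C(u)'C(u))\eps$ and \eqref{gain} we get $\frac{\mathrm d}{\mathrm dt}(S\eps)=-(A(u)'+\theta\Id)S\eps$. Hence $\e^{\theta t}\Phi'S\eps=P\Phi^{-1}\eps$ is constant, that is,
\begin{equation}\label{error}
\eps(t)=\Phi(t)P(t)^{-1}S_0\eps_0,\qquad \eps_0=\eps(0).
\end{equation}

\section{Output feedback with control templates}

\subsection{Control templates}

The following notion comes from \cite[Definitions~3.1 and~3.2]{SBSB}.

\begin{definition}\label{def:template}
Let $T>0$. Measurable maps $v_\Delta:[0,\Delta]\to\R^p$, indexed by $\Delta\in(0,T]$, form a \emph{control template family} if:
\begin{itemize}
\item $|v_\Delta(s)-e_1|\le\kappa(\Delta)$ on $[0,\Delta]$, where $\kappa(\Delta)\to0$ as $\Delta\to0$;
\item for each $\Delta$ and each $\bar\mu\ge0$, there is $g>0$ such that $\Gram_{\mu\RR v_\Delta}(\Delta,0)\ge g\Id$ whenever $0\le\mu\le\bar\mu$ and $\RR\in\Orth(p)$.
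\end{itemize}
\end{definition}

In \cite{SBSB}, $\kappa$ is also required to be of class $\mathcal K$, and $v_\Delta$ to be continuous at $0$ with $v_\Delta(0)=e_1$. We do not need these conditions. As in \cite[Theorem~3.4]{SBSB}, the family is part of the data of the theorem. For its construction when $A$ and $C$ are polynomial, see \cite[Section~4]{SBSB}.

\subsection{Output feedback design}\label{sec:design}

The controller carries a timer $s\in[0,\Delta]$, an amplitude $\mu\ge0$ and a matrix $\RR\in\Orth(p)$. The \emph{closed loop} consists of \eqref{syst}, \eqref{obs}, \eqref{gain} and
\begin{equation}\label{loop}
\left\{
\begin{aligned}
&u=\mu\RR v_\Delta(s),\quad \dot s=1,\quad\dot\mu=0,\quad\dot\RR=0 &&\text{for } s\in[0,\Delta],\\
&s^+=0,\quad \mu^+=|\lambda(\xhat)|,\quad \mu^+\RR^+e_1=\lambda(\xhat) &&\text{for } s=\Delta.
\end{aligned}
\right.
\end{equation}
The superscript $+$ marks values after a jump, and $\RR^+$ is any orthogonal matrix satisfying the last equation. The variables $x$, $\xhat$ and $S$ do not jump. The subscript $0$ marks their initial values and those of $s$, $\mu$, $\RR$.

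Jumps occur at the times $\Delta-s_0+i\Delta$, $i=0,1,\dots$. Between jumps $u$ is a fixed bounded function, so $S$, and then $(x,\xhat)$, solve linear differential equations. Consequently every maximal solution is defined for all $t\ge0$, whatever $\Delta$ and $\theta$.

We measure the distance from $(x,\xhat,S,s,\mu,\RR)$ to the target set
$\mathcal A=\{0\}\times\{0\}\times\{S_\infty\}\times[0,\Delta]\times\{0\}\times\Orth(p)$ by
\[
N=|x|+|\xhat|+\|S-S_\infty\|+\mu ,
\]
and we write $N_0$ for its value at the initial condition.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:lip}, \ref{ass:stab} and~\ref{ass:obs} hold, and fix a control template family. Let $\LL\subset\DD\times\R^n\times\sym$ be compact, $\bar\lambda>0$ and $\omega\in(0,\alpha)$. There are $\Delta^*\in(0,T]$ and $\gamma>0$, and for each $\Delta\in(0,\Delta^*)$ there is $\theta^*>2\|A(0)\|$, such that the following holds for all $\theta>\theta^*$.
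\begin{itemize}
\item[(i)] Every solution of the closed loop starting in $\LL\times[0,\Delta]\times[0,\bar\lambda]\times\Orth(p)$ satisfies
\[
N(t)\le\gamma\,\e^{-\omega t}N_0,\qquad t\ge0.
\]
\item[(ii)] The same inequality holds for all solutions starting in some neighborhood of $\mathcal A$, with $\gamma$ replaced by a constant that may depend on $\theta$.
\end{itemize}
\end{theorem}

Item (i) is what \cite{SBSB} calls local exponential stability of $\mathcal A$ with basin of attraction containing the given set. There it is stated for some $\bar\lambda$ and some $\omega$. Item (ii) is local exponential stability in the usual sense. We list it separately because $S_\infty$ varies with $\theta$, so $\LL$ need not be a neighborhood of $(0,0,S_\infty)$.

\begin{remark}
The proof in \cite{SBSB} replaces $\lambda$ by $\lambda\circ\mathrm{sat}$. Here $\mathrm{sat}$ is smooth, and equals the identity on a neighborhood of the origin in $\DD$ that is forward invariant under $\varphi$ and contains the initial states. The feedback $\lambda\circ\mathrm{sat}$ satisfies Assumption~\ref{ass:stab} and its basin contains that neighborhood. Hence Theorem~\ref{th:main} covers the saturated loop too.
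\end{remark}

\section{Separation principle}\label{sec:proof}

We now prove Theorem~\ref{th:main}. Step~0 defines the envelope, Steps~1 to~3 show that it is never reached, and Step~4 deduces the theorem.

\medskip
{\sc Step~0}: \textit{The envelope.}
Let $K\subset\DD$ be the union of the closed ball of radius $\rho$ and the projection of $\LL$ on its first factor. Let $M$ be given by \eqref{nominal}. To an initial condition we associate
\[
r=|x_0|+\mu_0+\big(1+\|S_0^{-1}\|\big)|S_0\eps_0|,\qquad E(t)=r\e^{-\omega t}.
\]
Let $\bar r>0$ be an upper bound for $r$ when $(x_0,\xhat_0,S_0)\in\LL$ and $\mu_0\le\bar\lambda$. We call a solution \emph{admissible} if $x_0\in K$ and $r\le\bar r$. Set
\[
\Gamma=M+4,\qquad
\bar\mu=\bar r+\max_{|\xi|\le\Gamma\bar r}|\lambda(\xi)|,\qquad
a=\max_{|u|\le2\bar\mu}\|A(u)\|,
\]
and choose a horizon $H>0$ so large that
\begin{equation}\label{H}
\Gamma\bar r\,\e^{-\omega H}\le\rho,\qquad \Gamma\e^{-(\alpha-\omega)H}\le1 .
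\end{equation}
The letter $c$ denotes constants that may change from line to line. They depend only on the system, $\lambda$, $\omega$ and the numbers $M,\bar r,H$, and never on $\Delta$, $\theta$, the solution or the time.

Put $\delta=\Delta+\kappa(\Delta)$. Let $g\in(0,1]$ be given by Definition~\ref{def:template} for $\Delta$ and $\bar\mu$. We take $\Delta$ small, and then $\theta$ large, so that
\begin{equation}\label{tuning}
\delta\le1,\qquad \e^{3(a+\omega)\Delta}\le2,\qquad
\theta>\theta^*:=9a+3\omega+1+\frac1\Delta\log\frac1{g\Delta}.
\end{equation}
One more smallness condition on $\Delta$ is added at the end of Step~3. We claim that every admissible solution satisfies
\begin{equation}\label{claim}
|x(t)|+|\eps(t)|\le\Gamma E(t)
\end{equation}
for all $t\ge0$. If $r=0$, then $x$, $\xhat$ and $\mu$ vanish identically. If $r>0$, the inequality is strict at $t=0$, since $|x_0|+|\eps_0|\le r$. Suppose that equality occurs, for the first time at $t_1>0$. In Steps~1 to~3 all times lie in $[0,t_1]$, where \eqref{claim} holds.

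\medskip
{\sc Step~1}: \textit{The observer error is small after time $3\Delta$.}
By \eqref{claim}, $|\xhat|\le\Gamma E\le\Gamma\bar r$. Hence $\mu\le\bar\mu$, $|u|\le2\mu$ and $\|A(u)\|\le a$. For $t\le3\Delta$, formula \eqref{error} and $P\ge S_0$ give
\begin{equation}\label{early}
|\eps(t)|\le\e^{at}r\le2E(t).
\end{equation}
For $t\ge3\Delta$, pick a jump time $\tau\in[t-2\Delta,t-\Delta]$, and note that $\tau\ge t/3$. On $[\tau,\tau+\Delta]$ the input runs through a whole scaled and rotated template. Keeping only this part of the integral \eqref{P}, we get
\[
P(t)\ge\e^{\theta\tau}\,\Phi(\tau+\Delta)'\,\Gram_u(\tau+\Delta,\tau)\,\Phi(\tau+\Delta)\ge g\,\e^{(\theta/3-2a)t}\Id .
\]
By \eqref{error} and the choice of $\theta^*$,
\begin{equation}\label{late}
|\eps(t)|\le g^{-1}\e^{-(\theta-9a-3\omega)t/3}E(t)\le\Delta\,E(t),\qquad t\ge3\Delta.
\end{equation}

\medskip
{\sc Step~2}: \textit{The input is close to the state feedback.}
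Before the first jump, $t\le\Delta$ and $\mu(t)=\mu_0\le E(0)$. Afterwards, $\mu(t)=|\lambda(\xhat(\tau))|\le cE(\tau)$, where $\tau\ge t-\Delta$ now denotes the latest jump time. Since $\Delta\le1$ and $f(0,0)=0$, it follows that
\begin{equation}\label{size}
\mu+|u|\le cE,\qquad |\dot x|\le c\,(|x|+|u|)\le cE.
\end{equation}
(At a jump time, the first bound holds both before and after the jump.) In particular $|u-\lambda(x)|\le cE$. If $t\ge4\Delta$, then $\tau\ge3\Delta$, and $\mu\RR e_1=\lambda(\xhat(\tau))$ together with \eqref{late} and \eqref{size} gives the better bound
\[
|u(t)-\lambda(x(t))|\le\kappa(\Delta)\mu(t)+c|\eps(\tau)|+c|x(\tau)-x(t)|\le c\,\delta E(t).
\]
The remaining times have measure at most $4\Delta$. Integrating, we obtain
\begin{equation}\label{input}
\int_{t_0}^{t_1}|u-\lambda(x)|\dd t\le c\,\delta E(t_0)\qquad\text{for every }t_0\in[0,t_1].
\end{equation}

\medskip
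{\sc Step~3}: \textit{The envelope is not reached.}
Let $t_0=0$ if $t_1\le2H$, and $t_0=t_1-H$ otherwise. In both cases $t_1-t_0\le2H$. Moreover $x(t_0)\in K$, because in the second case $t_0>H$, so that $|x(t_0)|\le\rho$ by \eqref{claim} and \eqref{H}. Thus \eqref{nominal} applies to $z(t)=\varphi_{t-t_0}(x(t_0))$, and
\[
|z(t_1)|\le
\begin{cases}
M\e^{-\alpha t_1}r\le ME(t_1)&\text{in the first case,}\\[2pt]
M\e^{-\alpha H}\,\Gamma E(t_0)=M\Gamma\e^{-(\alpha-\omega)H}E(t_1)\le ME(t_1)&\text{in the second.}
\end{cases}
\]
On $[t_0,t_1]$, both $x$ and $z$ lie in the ball of radius $M\Gamma\bar r$, so
\[
|\dot x-\dot z|\le|F(x)-F(z)|+|f(x,u)-f(x,\lambda(x))|\le c|x-z|+c|u-\lambda(x)| .
\]
Gr\"onwall's inequality, \eqref{input} and $E(t_0)\le\e^{2\omega H}E(t_1)$ yield
\[
|x(t_1)-z(t_1)|\le c_*\delta E(t_1),
\]
where $c_*$ is independent of $\Delta$, $\theta$, $t_1$ and the solution. We now fix $\Delta^*\in(0,T]$ so that every $\Delta<\Delta^*$ satisfies $c_*\delta\le1$ and the first two conditions in \eqref{tuning}. Since $|\eps(t_1)|\le2E(t_1)$ by \eqref{early} and \eqref{late},
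\[
|x(t_1)|+|\eps(t_1)|\le(M+1+2)E(t_1)<\Gamma E(t_1).
\]
This contradicts the definition of $t_1$. Hence \eqref{claim} holds for all $t\ge0$, and so do its consequences $\|A(u)\|\le a$ and \eqref{size}.

\medskip
{\sc Step~4}: \textit{The gain matrix, and conclusion.}
The matrix $S-S_\infty$ solves \eqref{gain} with the forcing term $C(u)'C(u)$ replaced by
\[
Q=C(u)'C(u)-C(0)'C(0)-\big(A(u)-A(0)\big)'S_\infty-S_\infty\big(A(u)-A(0)\big).
\]
We have $\theta-2a\ge\omega+1$, so $\|S_\infty\|\le\|C(0)\|^2$ by \eqref{Sinf}, and $\|Q\|\le c|u|\le cE$. Variation of constants gives
\[
\|S(t)-S_\infty\|\le\e^{-(\theta-2a)t}\|S_0-S_\infty\|+c\int_0^t\e^{-(\theta-2a)(t-\sigma)}E(\sigma)\dd\sigma
\le\e^{-\omega t}\big(\|S_0-S_\infty\|+cr\big).
\]
Set $k(S_0)=1+(1+\|S_0^{-1}\|)\|S_0\|$, so that $r\le k(S_0)N_0$. Combining the last estimate with \eqref{claim} and \eqref{size}, we find that every admissible solution satisfies
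\[
N(t)\le c\,k(S_0)\,\e^{-\omega t}N_0,\qquad t\ge0.
\]
The solutions in (i) are admissible and $k(S_0)$ is bounded on $\LL$, which proves (i). The function $k$ is also bounded near $S_\infty\in\sym$. Therefore, if $N_0$ is small enough, then $|x_0|\le\rho$ and $r\le\bar r$, so the solution is admissible. This proves (ii). \qed

\section{An example with continuous coefficients}\label{sec:example}

We show that continuity of $b$ is not enough, even when $A$ and $C$ are constant. Take $n=m=1$, $p=2$ and
\[
\dot x=u_1+\sqrt{|u_2|},\qquad y=x,\qquad\lambda(x)=(-x,0).
\]
Then $F(x)=-x$ and $\DD=\R$. Every input has Gramian $\Gram_u(\Delta,0)=\Delta$. Thus Assumptions~\ref{ass:stab} and~\ref{ass:obs} hold, and the inputs
\[
v_\Delta(s)=\begin{cases}(1,0),&0\le s<\Delta/2,\\ (1,\Delta),&\Delta/2\le s\le\Delta,\end{cases}
\qquad\Delta\in(0,1],
\]
form a control template family with $\kappa(\Delta)=\Delta$, also in the sense of \cite{SBSB}.

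Let $\LL=[0,1]^2\times\{1\}$, and start from $x_0=\xhat_0=\Delta/4$, $S_0=1$, $s_0=\Delta$, $\mu_0=0$ and any $\RR_0$. The error $\eps$ vanishes identically, and jumps occur at the times $i\Delta$. If $x(i\Delta)=\xi>0$, the input is $(-\xi,0)$ on the first half of the next period and $(-\xi,\pm\Delta\xi)$ on the second half. Hence
\[
x\big((i+1)\Delta\big)=\xi-\Delta\xi+\frac\Delta2\sqrt{\Delta\xi}.
\]
The value $\xi=\Delta/4$ is a fixed point of this map. So $x(i\Delta)=\Delta/4$ for all $i$, and the solution does not converge to $\mathcal A$, for any choice of $\Delta$, $\bar\lambda$ and $\theta$.

\end{document}
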